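# Predicting a Combination of Many Graph Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a label that is an unknown function of hidden labelings of $r$ graphs. For two graphs, Herbster, Pasteris and Pontil (2015) gave a polynomial time algorithm whose mistake bound is additive in the cuts. We treat every fixed $r$. Given bounds $\phi_1,\dots,\phi_r$ on the cuts, and with a bounded number of labels, a deterministic polynomial time algorithm makes $\tilde O(\Theta)$ mistakes on every noise-free sequence, where $\Theta=\max_a\phi_a+\sqrt{\phi_1\cdots\phi_r}$. A randomized version has regret $\tilde O(\sqrt{\Theta T})$ on every sequence of $T$ trials. For three graphs of cut $\phi$, this replaces $\phi^2$ by $\phi^{3/2}$.

More time gives a better bound. Tensors of order $r$, side $n$ and bounded atomic norm can be predicted with regret $O\big(\sqrt{Tn(n/\ell)^{r/2-1}\log(nT)}\big)$ in time $(n^\ell T)^{O(r)}$, for any $\ell\le n$. This is the tradeoff known for refuting random XOR formulas, now attained against an adversary. Under a hardness hypothesis for noisy XOR, these regret exponents are optimal, and the optimal exponent for each fixed combining rule is determined by its degree.

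**Keywords:** online learning over graphs, tensor completion, matrix winnow, switching, refutation

## 1. Introduction

We begin with a switching problem that lies just beyond existing methods. A graph carries $K$ hidden binary labelings, one of which is active on each trial. Nature names two vertices, the learner predicts whether the active labeling gives them the same label, and nature reveals the answer. The active labeling changes at most $S\ge1$ times, without notice. The cuts of the $K$ labelings sum to at most $\phi\ge 1$.

Suppose that $K$ is constant, and ignore logarithms. A learner that starts again after each switch makes $\phi S$ mistakes. A learner that treats each pair of vertices as one object, and remembers past labelings by the method of Herbster et al. (2015), makes $\phi^2+S$. The second bound is better only after about $\phi$ switches. We will obtain, in polynomial time,
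$$M\le\tilde O\big(K^2(S+\phi\sqrt S)\big),\tag{1}$$
where $\tilde O$ hides logarithmic factors. Memory therefore helps much earlier. At $S=\phi$ the bound falls from $\phi^2$ to $\phi^{3/2}$.

The difficulty is that three hidden quantities interact: two vertex labels and the label of the trial. Herbster et al. (2015) showed that two hidden labelings, one selecting how the other is read, can be learned at a cost additive in their cuts. We ask what replaces additivity when there are more.

In the general problem the learner is given $r$ graphs, each with a hidden labeling. On each trial it receives one vertex from every graph. The correct prediction is an unknown function of the $r$ hidden labels, none of which is ever revealed. If the cuts are at most $\phi_1,\dots,\phi_r$, our bounds are governed by
$$\Theta_\ell(\phi):=\max_a\phi_a+\ell\prod_{a=1}^r\sqrt{1+\phi_a/\ell}.\tag{2}$$
The integer $\ell$ is chosen by the learner and appears in the exponent of the running time. For $\ell=1$, which gives polynomial time, (2) is of order $\max_a\phi_a+\sqrt{\phi_1\cdots\phi_r}$. When $r=2$ this is the additive bound. As $\ell$ grows to $\max_a\phi_a$, the bound becomes additive for every fixed $r$.

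For tensors without graph structure, (2) is, up to logarithms, the number of *uniformly random* noisy examples that the best known algorithms need in the same running time. Our result says that an adversarial choice and ordering of the examples costs no more. Improving the exponents in the regret would give a better algorithm for noisy XOR.

Section 2 discusses earlier work. Section 3 sets up the problem and Section 4 gives the algorithm. Section 5 states and proves the main result. Section 6 treats switching, tensor completion, refutation, kernels and optimality.

## 2. Related Work

Our starting point is the latent graph model of Herbster et al. (2015). Herbster et al. (2020a,b) extended it to regret bounds, general side information and multitask learning. Similarity prediction on a graph was studied by Gentile et al. (2013). Without side information, the corresponding problems are online matrix prediction (Hazan et al., 2012) and online local learning (Christiano, 2014; Awasthi et al., 2015).

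These methods concern interactions between two objects. They apply to $r$ objects by *flattening*, that is, by merging the graphs into two groups with product kernels. Up to logarithms, this gives $\min_P\big(\prod_{a\in P}\phi_a+\prod_{a\notin P}\phi_a\big)$ in place of (2), or $\phi^{\lceil r/2\rceil}$ for equal cuts. We know of no better earlier polynomial time bound for adversarial sequences. Pothier et al. (2015) predict tensors by applying matrix methods to Fourier slices. Li et al. (2023) study online tensor learning in a statistical model. Rakhlin and Sridharan (2015) use semidefinite hierarchies online, with a stochastic model of the future constraints.

In the batch setting the exponent $r/2$ is known for refuting random constraint satisfaction problems (Coja-Oghlan et al., 2007; Allen et al., 2015) and for tensor completion from uniform samples (Barak and Moitra, 2016). Raghavendra et al. (2017) found the tradeoff with running time. Abascal et al. (2021), Guruswami et al. (2022) and Hsieh et al. (2023) extended refutation to *semirandom* formulas, which have arbitrary tuples and random signs. Those proofs decompose and prune the whole set of tuples, which must be fixed before the signs are drawn. Online, the future tuples are unknown and may depend on the past signs.

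We borrow five ideas.

1. Predicting from a supermartingale goes back to Cover (1965) and was developed by Foster et al. (2018).
2. The trace exponential is the potential behind matrix winnow (Warmuth, 2007) and matrix concentration (Tropp, 2012).
3. Applying Cauchy–Schwarz over a shared coordinate, and treating frequent subtuples separately, come from the refutation papers above.
4. Our matrices are tensor power versions, as in Hastings (2020), of the Kikuchi matrices of Wein et al. (2019).
5. We turn a graph into a path and then into dyadic intervals, following Herbster et al. (2008) and Herbster and Robinson (2019).

The new step is the treatment of the variance in Proposition 4. We delete no matrix entries. We evaluate the variance at the hidden labeling and show that it is bounded by quantities of the very kind being estimated. The resulting inequalities close on themselves, and everything in them can be constructed one example at a time.

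## 3. Problem

Write $\mathbb N_d=\{1,\dots,d\}$. We fix $r\ge2$. The constant $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $r$ unless stated otherwise. Running times count real arithmetic operations, with polynomial cost for a matrix exponential.

The learner is given connected graphs $\mathcal G_1,\dots,\mathcal G_r$, each with at most $n\ge2$ vertices, and numbers $1\le\phi_a\le n^2$. Hidden from it are labelings $\mu_a:\mathcal V(\mathcal G_a)\to\mathbb N_{K_a}$ and a *rule* $F:\prod_a\mathbb N_{K_a}\to\mathbb R$. The *cut* of $\mu_a$, which is the number of edges whose ends have different labels, is at most $\phi_a$. Together these define a *comparator*
$$f(\mathbf i)=F(\mu_1(i_1),\dots,\mu_r(i_r)).$$
On trial $t$ the learner receives a tuple of vertices $\mathbf i_t$, predicts $\hat y_t\in\{-1,1\}$, and then sees $y_t\in\{-1,1\}$. We write $M$ for the number of mistakes.

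We measure a rule by its atomic norm (the M-norm of Ghadermarzy et al., 2019),
$$\|F\|:=\min\Big\{\sum_j|\lambda_j|\;:\;F(k_1,\dots,k_r)=\sum_j\lambda_j\prod_av_{j,a}(k_a),\ \ |v_{j,a}|\le1\Big\}.$$
By Lemma A.10, every rule with values in $[-1,1]$ has $\|F\|^2\le2^{r-1}K_2\cdots K_r$.

The model of Herbster et al. (2015) is the case $r=2$ in which $\mu_1(i)=(\omega_1(i),\dots,\omega_K(i))$ lists $K$ binary labelings, $\mu_2$ is the latent labeling, and $F(w,k)=w_k$. There $\|F\|^2\le2K$.

## 4. The Algorithm

The algorithm stores a *history* $h$, which is a list of at most $m$ labeled examples. We call $m$ the *capacity*. A *potential* is a function $Z\ge0$ on histories with $Z(\emptyset)=1$ and
$$\tfrac12Z(h,(\mathbf i,1))+\tfrac12Z(h,(\mathbf i,-1))\le Z(h)\tag{3}$$
for every instance $\mathbf i$ and every $h$ of length less than $m$. An average of potentials is a potential.

> **Algorithm 1**
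>
> **Parameters:** $\phi_1,\dots,\phi_r$, level $\ell$, capacity $m$.
>
> **Initialization:** $h\leftarrow\emptyset$. Let $Z$ be the potential defined below.
>
> **For** $t=1,2,\dots$
> - Receive $\mathbf i_t$ and compute $p_t=\frac12Z(h,(\mathbf i_t,1))-\frac12Z(h,(\mathbf i_t,-1))$.
> - *Deterministic version:* predict $1$ if $p_t\ge0$ and $-1$ otherwise. On a mistake, append $(\mathbf i_t,y_t)$ to $h$.
> - *Randomized version:* predict a random sign with mean $\max(-1,\min(1,p_t))$. If $y_tp_t<1$, append $(\mathbf i_t,y_t)$ to $h$.

We first build a potential $Z_0$ for instances in $\mathbb N_d^r$, with parameters $\theta_1,\dots,\theta_r\ge1$. Number the examples of a history as $(x_1,y_1),(x_2,y_2),\dots$, and identify each coordinate $x_{t,a}$ with a basis vector of $\mathbb R^d$. For $I\subseteq\mathbb N_r$ put
$$x_{t,I}=\bigotimes_{a\in I}x_{t,a},\qquad\tau_a=1+\theta_a/\ell,\qquad\tau_I=\prod_{a\in I}\tau_a .$$
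Empty products equal $1$.

Reorder the coordinates so that $\tau_1$ is largest, and let $\sigma=\max(\tau_1,\sqrt{\tau_{\mathbb N_r}})$. Note that $\ell\sigma\le\Theta_\ell(\theta)$. Split $\{2,\dots,r\}$ into $P_0$ and $Q_0$ by adding each index in turn to the side with the smaller product. The ratio of the two products never exceeds $\tau_1$, so
$$\tau_{P_0},\ \tau_{Q_0}\le\sqrt{\tau_{\mathbb N_r}}\le\sigma.\tag{4}$$

**Elementary potentials.** Extend vectors to $\mathbb R^{d+1}$ by a zero, and define
$$\mathbf X_a(x,x')=\frac{\theta_a}{\ell}\sum_{q=1}^{\ell}\mathbf I^{\otimes(q-1)}\otimes xx'^{\top}\otimes\mathbf I^{\otimes(\ell-q)}.$$
Let $P,Q\subseteq\mathbb N_r$ be disjoint, let $\eta>0$, and let $c_{ts}$, for $s<t$, be real coefficients determined by $x_1,\dots,x_t$. Set
$$\mathbf G_t=\sum_{s<t}c_{ts}y_s\bigotimes_{a\in P}\mathbf X_a(x_{t,a},x_{s,a})\otimes\bigotimes_{a\in Q}\mathbf X_a(x_{s,a},x_{t,a}),\qquad\mathbf H_t=\mathbf G_t+\mathbf G_t^\top .$$
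These matrices have dimension $D=(d+1)^{\ell|P\cup Q|}$. Define
$$Z[c,P,Q,\eta](h)=\frac1D\operatorname{Tr}\exp\Big(\sum_t\Big(\eta y_t\mathbf H_t-\frac{\eta^2}2\mathbf H_t^2\Big)\Big).\tag{5}$$

**Cells.** If $m<\ell\sigma$ we take $Z_0\equiv1$. Otherwise, for each set $I$ containing $1$, let
$$B_I=\frac{m}{\ell\min(\tau_I,\sigma)}\ge1,\qquad N_I(t)=|\{s\le t:x_{s,I}=x_{t,I}\}|.$$
Example $t$ is *$I$-heavy* if $N_I(t)>B_I$. Its *type* is an inclusion-maximal $I\ni1$ for which it is $I$-heavy, with ties broken in a fixed way. If there is no such set, its type is $\{1\}$. An example of type $I$ receives the *tag* $\lceil N_I(t)/\lfloor B_I\rfloor\rceil$.

A *selection* $A$ picks a subset of the examples, deciding on example $t$ from $x_1,\dots,x_t$. The *$I$-cells* of $A$ are the classes of selected examples that share both the tag and the value of $x_{t,I}$. Let $A_I$ select the examples of type $I$. Let $A[I,b]$ select the first $b$ examples of each $I$-cell of $A$.

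Let $\mathcal A$ be the smallest family of pairs with the following properties.

- It contains $(I,A_I)$ for every $I\ni1$.
- If it contains $(I,A)$, then it contains $(I',A[I,b])$ for all $I'\supseteq I$ and $0\le b\le m$.

Since $A[I,b][I,b']=A[I,\min(b,b')]$, each pair is described by a strictly increasing chain of sets with at most one integer per set. Hence $|\mathcal A|=O(m^r)$.

For $(I,A)\in\mathcal A$, let $c_{ts}=1$ if $s$ and $t$ lie in the same $I$-cell of $A$, and let $c_{ts}=0$ otherwise. Put
$$Z_{I,A}=Z\Big[c,\ P_0\setminus I,\ Q_0\setminus I,\ \frac1{2^{r+1}\sigma B_I}\Big],\qquad Z_0=\frac1{|\mathcal A|}\sum_{(I,A)\in\mathcal A}Z_{I,A}.$$

**Graphs.** Number the vertices of each $\mathcal G_a$ from $0$ in the order in which a depth-first search first visits them. Let $L=\lceil\log_2n\rceil$, and for $0\le j\le L$ let $\pi_j(i)=1+\lfloor i/2^j\rfloor$. Thus $\pi_j(i)$ names the dyadic block of length $2^j$ that contains $i$.

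For $\mathbf j\in\{0,\dots,L\}^r$, let $h^{\mathbf j}$ be the history obtained from $h$ by replacing each instance $\mathbf i$ with $(\pi_{j_1}(i_1),\dots,\pi_{j_r}(i_r))$. Algorithm 1 uses
$$Z(h)=(L+1)^{-r}\sum_{\mathbf j}Z_0(h^{\mathbf j}),\qquad\text{with }d=n\text{ and }\theta_a=4\phi_a.$$
This is an average of $O(m^r\log^rn)$ traces of matrices of dimension at most $(n+1)^{r\ell}$. A trial therefore takes time $(n^\ell m)^{O(r)}$.

## 5. Main Result

**Theorem 1** *Let $1\le\ell\le n$ and $\Theta=\Theta_\ell(\phi)$.*

*(a) For every $\kappa\ge1$ there is a capacity*
$$m=O\big(\kappa\,\Theta\log^{2r+1}(\kappa n)\big)$$
*with the following property. If some comparator with $\|F\|^2\le\kappa$ satisfies $y_tf(\mathbf i_t)\ge1$ on all trials, then the deterministic version of Algorithm 1 makes fewer than $m$ mistakes.*

*(b) With capacity $m=T$, on every sequence of $T$ trials, the randomized version satisfies*
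$$\mathbb E M\le|\{t:f(\mathbf i_t)\ne y_t\}|+O\Big(\|F\|\sqrt{T\,\Theta\log^{2r+1}(nT)}\Big)$$
*for every comparator whose rule takes values in $\{-1,1\}$.*

The algorithm keeps the potential small. We will show that when the potential is small, no comparator correlates well with the stored labels.

For vectors $u_1,\dots,u_r\in\mathbb R^d$ write $u_a(t)=\langle u_a,x_{t,a}\rangle$ and $u_I(t)=\prod_{a\in I}u_a(t)$. Call $u=(u_1,\dots,u_r)$ *admissible* for a history if $\|u_a\|^2\le\theta_a$ and $|u_a(t)|\le1$ for all $a$ and $t$. The first lemma allows the $x_{t,a}$ to be arbitrary vectors of norm at most $1$.

**Lemma 2** *The function $Z'=Z[c,P,Q,\eta]$ is a potential. Let $R=P\cup Q$. For every history and every admissible $u$,*
$$2\sum_{s<t}c_{ts}y_sy_tu_R(s)u_R(t)\le\frac{\log(DZ')}\eta+\eta\Big(\tau_P\sum_{J\subseteq Q}\tau_JV_J+\tau_Q\sum_{J\subseteq P}\tau_JV_J\Big),$$
*where*
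$$V_J=\sum_t\Big\|\sum_{s<t}c_{ts}\,y_s\,u_{R\setminus J}(s)\,x_{s,J}\Big\|^2 .$$

**Proof** The matrix $\mathbf B=\eta\mathbf H_t$ does not depend on $y_t$. For symmetric $\mathbf A$, the Golden–Thompson inequality (see the Appendix) gives
$$\frac12\sum_{y=\pm1}\operatorname{Tr}e^{\mathbf A+y\mathbf B-\mathbf B^2/2}\le\operatorname{Tr}\big(e^{\mathbf A}\cosh(\mathbf B)\,e^{-\mathbf B^2/2}\big)\le\operatorname{Tr}e^{\mathbf A},$$
because $\cosh z\le e^{z^2/2}$. So $Z'$ is a potential.

For a unit vector $\psi$ we have $\psi^\top\mathbf A\psi\le\log\operatorname{Tr}e^{\mathbf A}$. Applying this to the exponent in (5) gives
$$2\sum_ty_t\,\psi^\top\mathbf G_t\psi\le\frac{\log(DZ')}\eta+\eta\sum_t\big(\|\mathbf G_t\psi\|^2+\|\mathbf G_t^\top\psi\|^2\big).\tag{6}$$

Use the extra coordinate to make $\|u_a\|^2=\theta_a$ exactly. This does not change any $u_a(t)$. Let $\hat u_a=u_a/\sqrt{\theta_a}$, $\psi_a=\hat u_a^{\otimes\ell}$ and $\psi=\bigotimes_{a\in R}\psi_a$. Define the linear map
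$$\Gamma_ax=\frac{\sqrt{\theta_a}}\ell\sum_{q=1}^\ell\hat u_a^{\otimes(q-1)}\otimes x\otimes\hat u_a^{\otimes(\ell-q)} .$$
Expanding the definitions gives
$$\mathbf X_a(x,x')\psi_a=\langle u_a,x'\rangle\Gamma_ax,\qquad\psi_a^\top\Gamma_ax=\langle u_a,x\rangle,\qquad\Gamma_a^\top\Gamma_a=\frac{\theta_a}\ell\mathbf I+\Big(1-\frac1\ell\Big)u_au_a^\top .$$
The first two identities show that $\psi^\top\mathbf G_t\psi=\sum_{s<t}c_{ts}y_su_R(s)u_R(t)$. With $\Gamma_P=\bigotimes_{a\in P}\Gamma_a$, the first also gives
$$\mathbf G_t\psi=u_Q(t)\,(\Gamma_Px_{t,P})\otimes\Gamma_Q\Big(\sum_{s<t}c_{ts}y_su_P(s)x_{s,Q}\Big).$$
By the third identity, $\|\Gamma_Px_{t,P}\|^2\le\tau_P$ and $\Gamma_Q^\top\Gamma_Q\preceq\bigotimes_{a\in Q}(\tau_a\mathbf I+u_au_a^\top)$. Expand this product, letting $J$ be the set of factors that contribute $\tau_a\mathbf I$. We obtain
$$\sum_t\|\mathbf G_t\psi\|^2\le\tau_P\sum_{J\subseteq Q}\tau_JV_J .$$
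Transposing $\mathbf G_t$ exchanges the roles of $P$ and $Q$. Substituting both bounds in (6) finishes the proof. ■

We return to instances in $\mathbb N_d^r$.

**Lemma 3** *Suppose that $m\ge\ell\sigma$, and let $I\ni1$.*

*(i) If $(I,A)\in\mathcal A$, then every $I$-cell of $A$ has at most $B_I$ members.*

*(ii) If $u$ is admissible, then $u_I$ is constant on each $I$-cell of $A_I$, and the squares of these constants sum to at most $3m/B_I$.*

*(iii) If $I,J,P$ are disjoint and $\tau_P\le\sigma$, then $\tau_P\tau_JB_{I\cup J}\le\sigma B_I$.*

**Proof** (i) We have $A\subseteq A_{I_0}$ for some $I_0\subseteq I$. The members of an $I$-cell have distinct values of $N_I(t)$. If $I_0=I$, their common tag leaves only $\lfloor B_I\rfloor$ possible values. If $I_0\ne I$, no example of type $I_0$ is $I$-heavy, so all the values are at most $B_I$.

(ii) Constancy is immediate. A cell with tag $b\ge2$ is preceded by $\lfloor B_I\rfloor$ examples $s$ with the same subtuple and with $\lceil N_I(s)/\lfloor B_I\rfloor\rceil=b-1$. Distinct cells give disjoint sets of such examples. So there are at most $m/\lfloor B_I\rfloor\le2m/B_I$ of these cells, and each contributes at most $1$.

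An example of type $I$ with tag $1$ is not $I$-heavy, so this tag occurs only for $I=\{1\}$. There is then at most one such cell for each value of the first coordinate. Together they contribute at most $\theta_1\le\ell\tau_1=m/B_{\{1\}}$.

(iii) The claim is that $\tau_P\tau_J\min(\tau_I,\sigma)\le\sigma\min(\tau_{I\cup J},\sigma)$. The left side is at most $\tau_P\tau_{I\cup J}$. This is at most $\sigma\tau_{I\cup J}$, and also at most $\tau_{\mathbb N_r}\le\sigma^2$. ■

**Proposition 4** *For every history $h$ of length at most $m$ with instances in $\mathbb N_d^r$, and every admissible $u$,*
$$\Big(\sum_ty_t\prod_{a=1}^ru_a(t)\Big)^2\le C\,m\,\Theta_\ell(\theta)\log\big(2dm(1+Z_0(h))\big).\tag{7}$$

**Proof** If $m<\ell\sigma$, the left side is at most $m^2\le m\Theta_\ell(\theta)$. Assume that $m\ge\ell\sigma$, and let
$$\Lambda=\log\big((d+1)^{r\ell}\,|\mathcal A|\,(1+Z_0(h))\big).$$
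Since $Z_{I,A}\le|\mathcal A|Z_0$, we have $\log(DZ_{I,A}(h))\le\Lambda$ for every pair in $\mathcal A$. Define
$$\mathcal E(I,A)=\sum_{I\text{-cells }\mathcal C\text{ of }A}\Big(\sum_{t\in\mathcal C}y_tu_{I^c}(t)\Big)^2,\qquad\rho=\max_{(I,A)\in\mathcal A}\frac{\mathcal E(I,A)}{B_I}.$$
We will bound $\rho$ in terms of itself.

Fix $(I,A)\in\mathcal A$ and apply Lemma 2 to $Z_{I,A}$, for which $R=I^c$. Expanding the squares shows that $\mathcal E(I,A)$ is at most $m$ plus the left side of that lemma.

Now consider $V_J$. Suppose that $t$ is the $(b+1)$-st member of its $I$-cell. The vectors $x_{s,J}$ are basis vectors. Hence the contribution of $t$ to $V_J$ is obtained by grouping the first $b$ members of the cell according to $x_{s,J}$, summing $y_su_{(I\cup J)^c}(s)$ within each group, and adding the squares. These groups are $(I\cup J)$-cells of $A[I,b]$. For a fixed $b$, different examples $t$ give different groups. By Lemma 3(i) and the definition of $\mathcal A$,
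$$V_J\le\sum_{b=0}^{\lfloor B_I\rfloor-1}\mathcal E(I\cup J,A[I,b])\le\rho\,B_IB_{I\cup J}.$$

The two sums in Lemma 2 have at most $2^r$ terms in total. By (4) and Lemma 3(iii), each term, including its factor $\tau_P$ or $\tau_Q$, is at most $\rho\sigma B_I^2$. With $\eta=(2^{r+1}\sigma B_I)^{-1}$ we get
$$\mathcal E(I,A)\le m+2^{r+1}\sigma B_I\Lambda+\tfrac12\rho B_I .$$
Divide by $B_I$, use $m/B_I\le\ell\sigma$, and maximize over $\mathcal A$. This yields
$$\rho\le2\ell\sigma+2^{r+2}\sigma\Lambda.$$

Finally, Cauchy–Schwarz over the $I$-cells of $A_I$, together with Lemma 3(ii), gives
$$\Big(\sum_{t\in A_I}y_tu_I(t)u_{I^c}(t)\Big)^2\le\frac{3m}{B_I}\,\mathcal E(I,A_I)\le3m\rho .$$
The $2^{r-1}$ selections $A_I$ partition the history. Since $\ell\sigma\le\Theta_\ell(\theta)$ and $\Lambda\le C\ell\log(2dm(1+Z_0(h)))$, inequality (7) follows. ■

**Lemma 5** *For every history $h$ of at most $m$ examples on the graphs, and every comparator,*
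$$\sum_{(\mathbf i,y)\in h}yf(\mathbf i)\le C\|F\|\log^r(n)\sqrt{m\,\Theta_\ell(\phi)\log\big(2nm(1+Z(h))\big)}.$$

**Proof** By the definition of $\|F\|$, it suffices to bound the absolute value of the sum when $f(\mathbf i)=\prod_aw_a(i_a)$, where $w_a=v_a\circ\mu_a$ and $|v_a|\le1$.

A depth-first search crosses each edge of its tree at most twice. So $w_a$ changes value between at most $2\phi_a$ pairs of consecutively numbered vertices.

Assign each vertex to the highest level $j$ at which $w_a$ is constant on its dyadic block. Let $u_a^j\in[-1,1]^n$ record the value of $w_a$ on the blocks assigned to level $j$, and let it be zero elsewhere. Then
$$w_a(i)=\sum_{j=0}^Lu_a^j(\pi_j(i)).$$
For $j<L$, the parent of an assigned block contains a change, so at most $4\phi_a$ blocks are assigned to level $j$. Level $L$ has only one block. Thus $\|u_a^j\|^2\le4\phi_a=\theta_a$.

Expand $\prod_aw_a$ into $(L+1)^r$ products, one for each $\mathbf j$, and apply Proposition 4 to each $h^{\mathbf j}$. To conclude, use $Z_0(h^{\mathbf j})\le(L+1)^rZ(h)$ and $\Theta_\ell(\theta)\le C\Theta_\ell(\phi)$. ■

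**Proof of Theorem 1** By (3) and the definition of $p_t$,
$$Z(h,(\mathbf i_t,y_t))\le Z(h)+y_tp_t.\tag{8}$$

(a) On a mistake $y_tp_t\le0$, so $Z(h)\le1$ throughout. Suppose that the history reaches length $m$. Each stored example has $yf(\mathbf i)\ge1$, so Lemma 5 gives
$$m\le C\kappa\,\Theta\log^{2r}(n)\log(4nm).$$
Since $\Theta\le n^{O(r)}$, this is false for $m=\lceil C'\kappa\Theta\log^{2r+1}(\kappa n)\rceil$ when $C'$ is large enough.

(b) Let $U$ be the set of stored trials. The probability of a mistake is zero for $t\notin U$, and at most $(1-y_tp_t)/2$ for $t\in U$. Summing (8) shows that the final history satisfies
$$0\le Z(h)\le1+\sum_{t\in U}y_tp_t\le1+T.$$
In particular $\sum_{t\in U}y_tp_t\ge-1$. Therefore
$$\mathbb EM\le\frac{|U|+1}2=|\{t\in U:f(\mathbf i_t)\ne y_t\}|+\frac12\sum_{t\in U}y_tf(\mathbf i_t)+\frac12 .$$
Lemma 5 with $Z(h)\le1+T$ bounds the sum. The final $\frac12$ is absorbed because $\|F\|\ge1$. ■

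## 6. Discussion

### 6.1 Switching

For the model of Herbster et al. (2015), Theorem 1(a) with $r=2$ gives $\tilde O(K(\phi_1+\phi_2))$. This recovers their additive bound, with logarithmic factors in place of the resistance diameters.

To obtain (1), take two copies of the given graph, each labeled by $(\omega_1(i),\dots,\omega_K(i))$. This labeling has cut at most $\phi$. Let the third graph be a path through the $T$ trials, labeled by the index of the active labeling. Its cut is at most $S$. The rule $F(w,w',k)=w_kw'_k$ is a sum of $K$ products, so $\|F\|\le K$. Since $\Theta_1(\phi,\phi,S)=O(S+\phi\sqrt S)$, Theorem 1(a) gives (1).

### 6.2 Tensor Completion and Refutation

Without graphs we can use $Z_0$ directly, with $d=n$ and $\theta_a=n$. For $\ell\le n$ we then have $\Theta_\ell(\theta)=O(n(n/\ell)^{r/2-1})$.

**Corollary 6** *Consider any sequence of $T$ positions $x_t\in\mathbb N_n^r$ and convex $1$-Lipschitz losses on $\mathbb R$. For $1\le\ell\le n$, a randomized learner running in time $(n^\ell T)^{O(r)}$ has expected regret*
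$$O\Big(\|F\|\sqrt{T\,n(n/\ell)^{r/2-1}\log(nT)}+1\Big)$$
*against every tensor $F:\mathbb N_n^r\to[-1,1]$.*

**Proof** Use $Z_0$ with capacity $T$ and predict $p_t$. Draw a sign $y_t$ whose mean is minus a subgradient of the loss at $p_t$, and store $(x_t,y_t)$. By convexity, the expected regret is at most $\mathbb E\sum_ty_t(F(x_t)-p_t)$.

By (8), $\sum_ty_tp_t\ge Z_0(h)-1$. If $Z_0(h)>T+1$, the sum inside the expectation is negative. Otherwise it is at most $1+\sum_ty_tF(x_t)$, which is bounded by Proposition 4. ■

Online-to-batch conversion (Cesa-Bianchi et al., 2004) now gives expected excess risk $\epsilon$ from $\tilde O((1+\|F\|^2)n^{r/2}/\epsilon^2)$ samples in polynomial time. This holds for an arbitrary sampling distribution, whereas Barak and Moitra (2016) assume a uniform one.

**Corollary 7** *Consider $m$ equations $\prod_az(x_{t,a})=y_t$ in $z\in\{-1,1\}^n$. Each tuple $x_t$ may depend on all earlier equations, and each $y_t$ is a fresh uniform sign. For $1\le\ell\le n$, an algorithm running in time $(n^\ell m)^{O(r)}$ always outputs a valid upper bound on the satisfiable fraction. For $0<\epsilon<1$, this bound is at most $\frac12+\epsilon$ with probability at least $1-1/n$, provided that*
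$$m\ge C\epsilon^{-2}\,n(n/\ell)^{r/2-1}\log(n/\epsilon).$$

**Proof** Compute $Z_0$ on the equations and output the bound given by (7) with $u_1=\dots=u_r=z$. By (3), $\mathbb EZ_0\le1$. So $Z_0\le n$ with probability at least $1-1/n$. ■

For odd $r$, the corresponding bound of Hsieh et al. (2023) has $\epsilon^{-4}$, and its tuples are fixed in advance.

### 6.3 Kernels

In polynomial time, the coordinates may be replaced by arbitrary feature vectors. The proof is in the Appendix.

**Theorem 8** *Let the $x_{t,a}$ be arbitrary vectors in the unit ball of $\mathbb R^d$, and let $\theta_a\ge1$. There is a potential $Z_0$, computable in time $(d^rm)^{O(1)}$, for which (7) holds with $\ell=1$ for all admissible $u$.*

The proofs of Theorem 1 and Corollary 6 then apply to linear combinations of admissible products. For example, take $x$ in the unit ball, and consider convex combinations of the functions $\pm\langle u,x\rangle^r$, where $\|u\|^2\le\theta$ and $|\langle u,x_t\rangle|\le1$ on the sequence. The regret is $\tilde O(\sqrt{\theta^{r/2}T})$. Gradient descent with the polynomial kernel gives $O(\sqrt{\theta^rT})$.

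### 6.4 Optimality

Our lower bounds use the following form of a standard conjecture (see Alekhnovich, 2003, for its origins). Sum-of-squares lower bounds (Kothari et al., 2017) support this tradeoff.

**Noisy XOR hypothesis.** Fix $k\ge3$, $0\le\delta<1$ and $0<\varepsilon<1$, and let
$$m=\lfloor n^{1+(1-\delta)(k/2-1)-\varepsilon}\rfloor.$$
Draw $m$ independent uniform tuples from $\mathbb N_n^k$. In the *null* case each tuple receives an independent uniform sign. In the *planted* case, draw $z_1,\dots,z_k\in\{-1,1\}^n$ uniformly, and give each tuple $\mathbf i$ the sign $\prod_az_a(i_a)$, flipped independently with probability $1/4$. The hypothesis is that no randomized algorithm running in time $n^{O(n^\delta)}$ distinguishes the two cases with advantage bounded away from zero.

The *degree* of a rule is the least $k$ such that the rule is a sum of real functions, each depending on at most $k$ arguments. By *regret for $F$* we mean the worst-case excess of $\mathbb EM$ over the mistakes of the best comparator with rule $F$.

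**Theorem 9** *Fix a $\{-1,1\}$-valued rule $F$ of degree $k$. Constants may depend on $F$.*

*(a) Let $\phi_a=\phi$ for all $a$, let $\ell\le\min(\phi,n)$, and let $\bar k=\max(k,2)$. Regret $\tilde O\big(\sqrt{T\phi(\phi/\ell)^{\bar k/2-1}}\big)$ for $F$ is attainable in time $(n^\ell T)^{O(r)}$.*

*(b) Let $k\ge3$ and assume the hypothesis, with $\delta,\varepsilon,m$ as above. Let the graphs be $n$-vertex paths with $\phi_a=n$. Let $T=qm$, where $q=\lceil n^c\rceil$ for a fixed $c\ge0$. No learner running in time $n^{O(n^\delta)}$ has regret $o(\sqrt{mT})$ for $F$.*

*(c) Assume the hypothesis, and let $k_1,\dots,k_r$ be positive integers with sum at least $3$. Take the product rule on signs, and paths with $\phi_a=n^{k_a}$ vertices. The conclusion of (b) holds with $\delta=0$ and $m=\lfloor n^{-\varepsilon}\sqrt{\phi_1\cdots\phi_r}\rfloor$.*

**Proof** (a) Write $F=\sum_{|I|=\bar k}F_I$, where $F_I$ depends only on the arguments in $I$. For each $I$, build the potential of Section 4 for the graphs in $I$. Use the average of these potentials. Each is at most $2^r$ times the average, so Lemma 5 applies to every $F_I$. The proof of Theorem 1(b) is otherwise unchanged.

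(b) Expand $F$ in the basis of functions $\prod_{a\in I}\mathbb 1[\text{argument }a\text{ equals }c_a]$, where $c_a\ne1$. Some coefficient with $|I|=k$ is nonzero. Restrict argument $a$ to $\{1,c_a\}$ for $a\in I$, and fix the other arguments to $1$. The coefficient is the $k$-fold difference of this restriction. So, after naming each pair of labels $\pm1$ suitably, the restriction has correlation $\gamma>0$ with the product of its $k$ arguments under the uniform distribution.

Given $m$ signed tuples, present each one $q$ times on the graphs in $I$, with a fixed vertex in every other graph. Let $b_t$ be the sign of the tuple shown on trial $t$. Use the label $y_t=b_t\xi_t$, where the $\xi_t$ are independent signs of mean $\beta=\gamma/(4\sqrt q)$. Put
$$W=\frac1T\sum_t\hat y_tb_t\in[-1,1].$$
Since $\xi_t$ is independent of $(\hat y_t,b_t)$, we have $\mathbb E\sum_t\hat y_ty_t=\beta T\,\mathbb EW$.

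In the planted case the labelings $z_a$ define a comparator with $\mathbb E\sum_tf(\mathbf i_t)y_t=\beta T\gamma/2$. Also $\beta T=\gamma\sqrt{mT}/4$. Regret $o(\sqrt{mT})$ therefore forces $\mathbb EW\ge\gamma/2-o(1)$.

In the null case the learner's only information about $b_t$ consists of at most $q$ independent signs of mean $\beta b_t$. The Bhattacharyya coefficient of the two possible laws of these signs is at least $(1-\beta^2)^{q/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\beta^2)^q}\le\beta\sqrt q$. Hence $\mathbb EW\le\gamma/4$.

Answering "planted" with probability $(1+W)/2$ has advantage at least $\gamma/8-o(1)$, contrary to the hypothesis.

(c) Use the hypothesis with arity $k_1+\dots+k_r$. Identify the vertices of the $a$-th path with $k_a$-tuples, and label each by the product of its planted signs. The argument for (b) applies with $\gamma=1$. ■

For a nonconstant rule on $n$-vertex paths with $\phi=n$, the comparators shatter $n$ points. So the regret is $\Omega(\sqrt{nT})$ for $T\ge n$, whatever the running time (Ben-David et al., 2009). This covers degrees $1$ and $2$, and the same argument shows that the term $\max_a\phi_a$ in (2) is needed. Under the hypothesis, then, the optimal polynomial time regret for every fixed rule of degree $k\ge1$ on these graphs is
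$$\sqrt{T\,\phi^{\max(1,\,k/2)+o(1)}},$$
for polynomial horizons $T\ge\phi^{\max(1,k/2)}$.

### 6.5 Final Remarks

The optimality claims are conditional, and they concern regret. A particular rule can be easier without noise. For instance, Theorem 1(a) applies to any real rule that has the correct signs with a margin, and such a rule may have smaller degree. The optimal noise-free exponent of each rule remains open.

We have also not extended Theorem 8 to higher levels $\ell$. Finally, the algorithm needs bounds on the cuts, and its running time is a polynomial of high degree even for $\ell=1$. A version as cheap as matrix winnow would be of practical interest.

## Appendix A

The Golden–Thompson inequality states that $\operatorname{Tr}e^{\mathbf A+\mathbf B}\le\operatorname{Tr}(e^{\mathbf A}e^{\mathbf B})$ for symmetric $\mathbf A$ and $\mathbf B$ (Bhatia, 1997). Khintchine's inequality states that $\mathbb E|\langle v,b\rangle|\ge\|b\|_2/\sqrt2$ for a uniform sign vector $v$ (Szarek, 1976). The next lemma is a classical consequence of the latter.

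**Lemma A.10** *If $|F|\le1$, then $\|F\|^2\le2^{r-1}K_2\cdots K_r$.*

**Proof** The dual norm of an array $Y$ is the maximum of $\langle Y,v_1\otimes\dots\otimes v_r\rangle$ over $|v_a|\le1$. Choose $v_2,\dots,v_r$ as independent uniform sign vectors, and then choose $v_1$ optimally. Apply Khintchine's inequality $r-1$ times, using $\mathbb E\|b\|_2\ge\|(\mathbb E|b_j|)_j\|_2$ between applications. The dual norm is then at least
$$2^{-(r-1)/2}\sum_{k_1}\|Y(k_1,\cdot)\|_2\ge(2^{r-1}K_2\cdots K_r)^{-1/2}\|Y\|_1 .$$
Since $\langle F,Y\rangle\le\|Y\|_1$, the claim follows by duality. ■

**Proof of Theorem 8** Split the indices into three groups as in (4), using $\theta$ in place of $\tau$. Merge each group by taking tensor products; an empty group contributes the scalar $1$. The parameter of a merged group is the product of its parameters, and is at most $\max(\max_a\theta_a,\sqrt{\theta_1\cdots\theta_r})$. After reordering, it therefore suffices to treat three indices, in dimension $d^r$, with $\theta_1\ge\theta_2,\theta_3\ge1$ and target
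$$\Theta=\theta_1+\sqrt{\theta_1\theta_2\theta_3}.$$
The bound is trivial if $m<4\theta_1$, so assume that $\alpha:=\theta_1/m\le1/4$.

We replace the cells by the Widrow–Hoff rule, analyzed as in Cesa-Bianchi et al. (1996). Given vectors $b_t$ of norm at most $1$, set $\mathbf W_1=0$ and
$$e_t=\mathbf W_tx_{t,1},\qquad\mathbf W_{t+1}=\mathbf W_t+\alpha(b_t-e_t)x_{t,1}^\top .$$
Then $e_t=\sum_{s<t}c_{ts}b_s$, with scalar coefficients that depend only on $x_{1,1},\dots,x_{t,1}$. For any matrix $\mathbf U$, telescoping $\|\mathbf W_t-\mathbf U\|_F^2$ gives
$$2\sum_t\langle b_t-e_t,\mathbf Ux_{t,1}-e_t\rangle\le\|\mathbf U\|_F^2/\alpha+\alpha\sum_t\|b_t-e_t\|^2 .$$
Use $\|b_t-e_t\|^2\le2+2\|e_t\|^2$ and $2\langle e_t,\mathbf Ux_{t,1}\rangle\le\frac12\|e_t\|^2+2\|\mathbf Ux_{t,1}\|^2$. This yields
$$2\sum_t\langle b_t,\mathbf Ux_{t,1}\rangle+\sum_t\|e_t\|^2\le\frac{\|\mathbf U\|_F^2}\alpha+2\sum_t\|\mathbf Ux_{t,1}\|^2+2\theta_1+2\sum_t\langle b_t,e_t\rangle.\tag{9}$$

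Let $\ell=1$, so that $\tau_a\le2\theta_a$. Define $Z_0$ as the average, over $J\subseteq\{2,3\}$, of the potentials
$$Z\big[c^J,\ \{2\}\setminus J,\ \{3\}\setminus J,\ \eta_J\big],\qquad c^J_{ts}=c_{ts}\langle x_{s,J},x_{t,J}\rangle,$$
where
$$\eta_{\{2,3\}}=\frac14,\qquad\eta_{\{2\}}=\frac1{4\tau_3},\qquad\eta_{\{3\}}=\frac1{4\tau_2},\qquad\eta_\emptyset=\frac1{8\Theta}.$$
Put $\Lambda=\log(4(d^r+1)^2(1+Z_0))\ge1$.

Fix an admissible $u$. For each $J$, let $e_t^J$ be the sequence produced from $b_t^J=y_tu_{\{2,3\}\setminus J}(t)\,x_{t,J}$, and let
$$Y_J=2\theta_1+2\sum_t\langle b_t^J,e_t^J\rangle.$$
Taking $\mathbf U=0$ in (9) gives $\sum_t\|e_t^J\|^2\le Y_J$.

Apply Lemma 2 to the potential indexed by $J$. Its left side is $Y_J-2\theta_1$. The vectors that appear in its term $V_{J'}$ are the contractions of $e_t^{J\cup J'}$ with $x_{t,J}$, which has norm at most $1$. Hence $V_{J'}\le Y_{J\cup J'}$. We obtain
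$$\begin{aligned}
Y_{\{2,3\}}&\le2\theta_1+4\Lambda+\tfrac12Y_{\{2,3\}},\\
Y_{\{2\}}&\le2\theta_1+4\tau_3\Lambda+\tfrac12Y_{\{2\}}+\tfrac14Y_{\{2,3\}},\\
Y_{\{3\}}&\le2\theta_1+4\tau_2\Lambda+\tfrac12Y_{\{3\}}+\tfrac14Y_{\{2,3\}},\\
Y_\emptyset&\le2\theta_1+8\Theta\Lambda+\tfrac12Y_\emptyset+\frac{\tau_2\tau_3}{8\Theta}\big(Y_{\{2\}}+Y_{\{3\}}\big).
\end{aligned}$$
The first three lines give $Y_J=O(\theta_1\Lambda)$ for $J\ne\emptyset$. Since $\theta_1\theta_2\theta_3\le\Theta^2$, the last line gives $Y_\emptyset=O(\Theta\Lambda)$.

Let $\Sigma=\sum_ty_tu_1(t)u_2(t)u_3(t)$. Apply (9) to $b_t^\emptyset$ with $\mathbf U=\beta u_1^\top$. This gives $2\beta\Sigma\le3\beta^2m+Y_\emptyset$ for every real $\beta$. Choosing $\beta=\Sigma/(3m)$ yields $\Sigma^2\le3mY_\emptyset=O(m\Theta\Lambda)$, which is (7). ■

## References

J. Abascal, V. Guruswami, and P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. In *SODA*, 2021.

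M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

S. R. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. In *FOCS*, 2015.

P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7(3), 1996.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

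A. Coja-Oghlan, A. Goerdt, and A. Lanka. Strong refutation heuristics for random k-SAT. *Combinatorics, Probability and Computing*, 16(1), 2007.

T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. In *COLT*, 2018.

C. Gentile, M. Herbster, and S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. In *COLT*, 2013.

N. Ghadermarzy, Y. Plan, and Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. *Information and Inference*, 8(3), 2019.

V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. In *STOC*, 2022.

M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 4:237, 2020.

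E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

M. Herbster and J. Robinson. Online prediction of switching graph labelings with cluster specialists. In *NeurIPS*, 2019.

M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NIPS*, 2008.

M. Herbster, S. Pasteris, and M. Pontil. Predicting a switching sequence of graph labelings. *Journal of Machine Learning Research*, 16:2003–2022, 2015.

M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. In *NeurIPS*, 2020a.

M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020b.

J.-T. Hsieh, P. K. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In *SODA*, 2023.

P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

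J. Li, J.-F. Cai, Y. Chen, and D. Xia. Online tensor learning: computational and statistical trade-offs, adaptivity and optimal regret. arXiv:2306.03372, 2023.

J. Pothier, J. Girson, and S. Aeron. An algorithm for online tensor prediction. arXiv:1507.07974, 2015.

P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. In *STOC*, 2017.

A. Rakhlin and K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. In *COLT*, 2015.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

M. K. Warmuth. Winnowing subspaces. In *ICML*, 2007.

A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. In *FOCS*, 2019.
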